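# A short proof of the convergence of nonautonomous stochastic search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarłowski obtained convergence theorems for optimization processes $X_{t+1}=T_t(X_t,Y_t)$ from the stability theory of a system acting on probability measures. We give a direct proof, based on one pointwise inequality. The state space is compact, the objective is continuous, and no step increases its expected value. Some subsequence of the steps converges to a step that is upper semicontinuous in an almost-everywhere sense and strictly lowers the expected objective from every non-optimal point. The process then approaches the set of global minimizers almost surely. The case of monotonic methods with compact lower level sets follows by restriction.

*Keywords:* Stochastic optimization; Global optimization; Lyapunov function; Drift inequality

## 1. Introduction

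The first question about a stochastic optimization method is whether it approaches a global minimum. Throughout, $(A,d)$ is a separable metric space and $f:A\to\mathbb R$ is continuous with $\min f=0$. We write
$$A^\star=\{x\in A: f(x)=0\},\qquad A_r=\{x\in A: f(x)\le r\}.$$
We consider methods of the form $X_{t+1}=T_t(X_t,Y_t)$, in which both the rule $T_t$ and the law of the random input $Y_t$ may vary with time.

Classical convergence criteria require that the method can reach any neighbourhood of $A^\star$ from any position; see Solis and Wets [9] and, for time-dependent methods, Gomez and Rivera [2]. Another line of work, including Radwański [6], Ombach and Tarłowski [5] and Tarłowski [10], asks instead that suitable steps lower the expected value of $f$. Our subject is Tarłowski's paper [11], which dispenses with the Feller property and relaxes the condition on how often such steps occur. The later paper [12] treats processes for which $f(X_t)$ need not be a supermartingale. These are not considered here.

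The proof in [11] lifts the recursion, by Foias operators, to the space $M(A)$ of Borel probability measures on $A$. It develops Lyapunov theory for the resulting nonautonomous, possibly discontinuous system, and shows that $M^\star=\{\mu\in M(A):\mu(A^\star)=1\}$ is globally asymptotically stable. Convergence of $X_t$ is deduced from this.

The proof below stays in $A$. Let $g_t(x)$ be the expected decrease of $f$ in step $t$ from the point $x$. Compactness of $A$ gives, for each $\varepsilon>0$, a constant $C$ such that
$$f\le\varepsilon+Cg_t\quad\text{on }A,\text{ for infinitely many }t.$$
The numbers $Eg_t(X_t)$ are the decrements of the convergent sequence $Ef(X_t)$, so they tend to zero. Hence $\lim Ef(X_t)\le\varepsilon$. No Foias operators, limit sets, invariance arguments or compactness of $M(A)$ are needed. Of weak convergence, the argument uses only the definition.

The ingredients are classical. Comparing a stochastic Lyapunov function with its expected decrements is a standard method, see Kushner [3]. The displayed inequality has the form of the geometric drift condition of Meyn and Tweedie [4], and is related to multiplicative drift [1]. Lemma 1 is a version of Fatou's lemma for varying measures (compare Serfozo [8]), which we prove in full using the Pasch–Hausdorff Lipschitz envelope [7]. The contribution of this note is the observation that these ingredients suffice. We know of no earlier proof of Tarłowski's theorems along these lines.

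Section 2 states the two convergence theorems. Section 3 contains the only lemma, and Section 4 proves the theorems. Section 5 recovers the stability of $M^\star$ as a consequence.

## 2. Theorem 1 and Theorem 2

Let $(B,d)$ be a separable metric space and let $T_t:A\times B\to A$ be Borel maps. Let $X_0,Y_0,Y_1,\dots$ be independent random variables, where $X_0$ takes values in $A$ and $Y_t$ takes values in $B$ and has law $\nu_t$. Define
$$X_{t+1}=T_t(X_t,Y_t),\qquad t=0,1,\dots. \tag{2.1}$$

Let $\mathcal U$ be the set of pairs $(T,\nu)$, where $T:A\times B\to A$ is Borel and $\nu$ is a Borel probability measure on $B$. It carries the metrizable topology of uniform convergence in $T$ and weak convergence in $\nu$. For a set $U_0\subset\mathcal U$ we consider four conditions.

**(A)** For every $(T,\nu)\in U_0$ and $x\in A\setminus A^\star$, the function $f\circ T:A\times B\to\mathbb R$ is upper semicontinuous at $(x,y)$ for $\nu$-almost every $y$.

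**(B)** For every $t$ and $x\in A$,
$$\int_B f(T_t(x,y))\,\nu_t(dy)\le f(x).$$

**(C)** For every $(T,\nu)\in U_0$ and $x\in A\setminus A^\star$,
$$\int_B f(T(x,y))\,\nu(dy)<f(x).$$

**(D)** Some subsequence of $(T_t,\nu_t)$ converges to an element of $U_0$.

Condition (A) holds, in particular, if $T$ or $f\circ T$ is continuous at $(x,y)$ for all $y$ outside a $\nu$-null set, which may depend on $x$. Condition (D) holds if $U_0$ is compact and contains $(T_t,\nu_t)$ for infinitely many $t$, however sparse these times are. It also holds if a subsequence merely approaches a compact $U_0$.

**Theorem 1.** *Let $A$ be compact and assume* (A)–(D). *Then, for every law of $X_0$,*
$$Ef(X_t)\searrow0 .$$
*Moreover, $f(X_t)\to0$ and $d(X_t,A^\star)\to0$, in probability and almost surely.*

For monotonic methods only the lower level sets need be compact, and (D) is needed only on each of them:

**(D′)** For every $r>0$ there are a pair $(T,\nu)\in U_0$ and a subsequence along which $T_t\to T$ uniformly on $A_r\times B$ and $\nu_t\to\nu$ weakly.

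This follows from (D). It also holds if $U_0$ is visited infinitely often and, for each $r$, the restricted pairs $(T|_{A_r\times B},\nu)$ with $(T,\nu)\in U_0$ form a compact set.

**Theorem 2.** *Let $A_r$ be compact for every $r>0$, and let $f(T_t(x,y))\le f(x)$ for all $t,x,y$. Assume* (A), (C) *and* (D′). *Then, for every law of $X_0$,*
$$f(X_t)\searrow0\quad\text{and}\quad d(X_t,A^\star)\to0\qquad\text{almost surely}.$$
*If $Ef(X_0)<\infty$, then also $Ef(X_t)\searrow0$.*

**Remark 1.** The portion of [11] available for this note ends before its formal theorem statements. The statements above are reconstructed from its introduction and from recollection of this series of papers, and have not been compared with the originals word for word. For that reason the hypotheses are given in weak forms. Remark 2 records a still weaker one under which the same proof applies.

## 3. Weak convergence of measures

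Recall that $\nu_n\to\nu$ weakly if $\int\varphi\,d\nu_n\to\int\varphi\,d\nu$ for every bounded continuous $\varphi$. When $A$ is compact, we put $L=\max f$.

**Lemma 1.** *Let $A$ be compact, let $(T_n,\nu_n)$ be any sequence converging to $(T,\nu)$ in $\mathcal U$, and let $x_n\to x$ in $A$. If $f\circ T$ is upper semicontinuous at $(x,y)$ for $\nu$-almost every $y$, then*
$$\limsup_{n\to\infty}\int_B f(T_n(x_n,y))\,\nu_n(dy)\le\int_B f(T(x,y))\,\nu(dy).$$

**Proof.** Put $h=f\circ T$ and, for $k\ge1$,
$$h_k(y)=\sup_{(x',y')\in A\times B}\big[h(x',y')-k\,d(x,x')-k\,d(y,y')\big].$$
The function $h_k$ is $k$-Lipschitz, and $0\le h(x,y)\le h_k(y)\le L$. Points with $d(x,x')+d(y,y')>L/k$ make the bracket negative, so they do not affect the supremum. Therefore $h_k(y)\to h(x,y)$ whenever $h$ is upper semicontinuous at $(x,y)$.

Taking $(x',y')=(x_n,y)$ gives $h(x_n,y)\le k\,d(x,x_n)+h_k(y)$. Thus
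$$\int_B f(T_n(x_n,y))\,\nu_n(dy)\le\sup|f\circ T_n-h|+k\,d(x,x_n)+\int_B h_k\,d\nu_n .$$
As $n\to\infty$, the first term on the right tends to $0$ because $f$ is uniformly continuous. The second tends to $0$, and the third tends to $\int h_k\,d\nu$. Now let $k\to\infty$ and use bounded convergence. $\square$

## 4. Proofs of Theorem 1 and Theorem 2

**Proof of Theorem 1.** Put
$$g_t(x)=f(x)-\int_B f(T_t(x,y))\,\nu_t(dy),\qquad m_t=Ef(X_t).$$
By (B), $g_t\ge0$. Since $Y_t$ is independent of $(X_0,\dots,X_t)$, Fubini's theorem gives
$$E[f(X_{t+1})\mid X_0,\dots,X_t]=f(X_t)-g_t(X_t). \tag{4.1}$$
Hence $m_t-m_{t+1}=Eg_t(X_t)\ge0$, and $m_t$ decreases to a limit $m\ge0$.

By (D), there is an infinite set $S$ of times along which $(T_t,\nu_t)$ converges to some $(T,\nu)\in U_0$. Fix $\varepsilon>0$. We claim that there is an integer $C\ge2$ such that
$$f(x)\le\varepsilon+Cg_t(x)\qquad\text{for all }x\in A\text{ and all }t\in S\text{ with }t\ge C. \tag{4.2}$$
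If not, then for each $n\ge2$ there are $x_n\in A$ and $t_n\in S$ with $t_n\ge n$ and $f(x_n)>\varepsilon+n\,g_{t_n}(x_n)$. It follows that $f(x_n)>\varepsilon$ and $0\le g_{t_n}(x_n)\le L/n$. Pass to a subsequence with $x_n\to x$. Then $f(x)\ge\varepsilon$, so $x\notin A^\star$. By (A), Lemma 1 and (C),
$$f(x)=\lim_{n\to\infty}\big[f(x_n)-g_{t_n}(x_n)\big]\le\int_B f(T(x,y))\,\nu(dy)<f(x).$$
This contradiction proves (4.2).

Substitute $X_t$ in (4.2) and take expectations:
$$m_t\le\varepsilon+C(m_t-m_{t+1})\qquad(t\in S,\ t\ge C). \tag{4.3}$$
Letting $t\to\infty$ in $S$ gives $m\le\varepsilon$. As $\varepsilon$ was arbitrary, $Ef(X_t)\searrow0$.

By Markov's inequality, $f(X_t)\to0$ in probability. By (4.1), $f(X_t)$ is a bounded supermartingale. Every bounded supermartingale converges almost surely (Doob's theorem, used only here), so $f(X_t)\to0$ almost surely as well. Finally, for each $\eta>0$ the function $f$ has a positive lower bound on the compact set $\{x:d(x,A^\star)\ge\eta\}$. Both modes of convergence therefore pass from $f(X_t)$ to $d(X_t,A^\star)$. $\square$

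**Proof of Theorem 2.** Fix an integer $r\ge1$ with $P(X_0\in A_r)>0$, and take $(T,\nu)$ from (D′). By monotonicity, every $T_t$ maps $A_r\times B$ into $A_r$. So does $T$, because $A_r$ is closed. The restricted maps satisfy (A)–(D) on the compact space $A_r$, with the single pair $(T|_{A_r\times B},\nu)$ in place of $U_0$.

Conditioning on $\{X_0\in A_r\}$ preserves the independence of $X_0,Y_0,Y_1,\dots$ and the laws $\nu_t$. By Theorem 1, $f(X_t)\searrow0$ and $d(X_t,A^\star)\to0$ almost surely on this event. As $r\to\infty$, these events increase to the whole probability space. The assertion about $Ef(X_t)$ follows by dominated convergence. $\square$

**Remark 2.** Conditions (A), (C) and (D) served only to provide an infinite set $S$ such that
$$\limsup_{n\to\infty}\int_B f(T_{t_n}(x_n,y))\,\nu_{t_n}(dy)<f(x)\quad\text{whenever }t_n\in S,\ t_n\to\infty,\ x_n\to x\notin A^\star. \tag{4.4}$$
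Property (4.4) passes to each $A_r$. It can therefore replace (A), (C) and (D) in Theorem 1, and (A), (C) and (D′) in Theorem 2.

For example, suppose that $U_0$ satisfies (C) and is visited infinitely often. Suppose also that it is sequentially compact in some topology for which $((T,\nu),x)\mapsto\int f(T(x,y))\,\nu(dy)$ is upper semicontinuous on $U_0\times A$. Then (4.4) is immediate, and Lemma 1 is not needed.

**Remark 3.** Condition (A) cannot simply be dropped. Take $A=[0,2]$ and $f(x)=x$. At every step use the deterministic map equal to $0$ for $x\le1$ and to $(1+x)/2$ for $x>1$. Then (B)–(D) hold, but the orbit of $2$ converges to $1$.

## 5. Global asymptotic stability of $M^\star$

This section is not needed for Theorems 1 and 2. For compact $A$, the space $M(A)$ is compact and metrizable in the weak topology. Let $\rho$ be a metric for it, and let $\mu_t$ be the law of $X_t$.

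**Theorem 3.** *Under the assumptions of Theorem 1, the set $M^\star$ is stable and attracts all initial laws uniformly:*

1. *for every $\eta>0$ there is $\delta>0$ such that $\rho(\mu_s,M^\star)<\delta$ implies $\rho(\mu_t,M^\star)<\eta$, for all $\mu_0$ and all $t\ge s\ge0$;*
2. *$\sup_{\mu_0\in M(A)}\rho(\mu_t,M^\star)\to0$ as $t\to\infty$.*

**Proof.** The function $V(\mu)=\int f\,d\mu$ is continuous and nonnegative on the compact space $M(A)$, and its zero set is $M^\star$. Hence, along any sequence of measures, $V\to0$ if and only if $\rho(\cdot,M^\star)\to0$. Since $V(\mu_t)=m_t$ is nonincreasing, the first assertion follows.

Fix $\varepsilon>0$ and take $C$ from (4.2). For $t\in S$ with $t\ge C$, inequality (4.3) reads
$$m_{t+1}-\varepsilon\le(1-1/C)(m_t-\varepsilon).$$
At all other times $m_{t+1}\le m_t$. By induction,
$$V(\mu_t)\le\varepsilon+L\,(1-1/C)^{N(t)},\qquad N(t)=\#\{s\in S: C\le s<t\}.$$
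Neither $C$ nor $N(t)$ depends on $\mu_0$, and $N(t)\to\infty$. As $\varepsilon$ was arbitrary, $\sup_{\mu_0}V(\mu_t)\to0$, which gives the second assertion. $\square$

## References

[1] B. Doerr, D. Johannsen, C. Winzen, Multiplicative drift analysis, Algorithmica 64 (2012) 673–697.

[2] J. Gomez, C. Rivera, Non-stationary stochastic global optimization algorithms, arXiv:2010.05343, 2020.

[3] H.J. Kushner, Stochastic Stability and Control, Academic Press, New York, 1967.

[4] S.P. Meyn, R.L. Tweedie, Markov Chains and Stochastic Stability, Springer, London, 1993.

[5] J. Ombach, D. Tarłowski, Nonautonomous stochastic search in global optimization, J. Nonlinear Sci. 22 (2012) 169–185.

[6] M. Radwański, Convergence of nonautonomous evolutionary algorithm, Univ. Iagel. Acta Math. 45 (2007) 197–206.

[7] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998, Chapter 9.

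[8] R. Serfozo, Convergence of Lebesgue integrals with varying measures, Sankhyā Ser. A 44 (1982) 380–402.

[9] F.J. Solis, R.J.-B. Wets, Minimization by random search techniques, Math. Oper. Res. 6 (1981) 19–30.

[10] D. Tarłowski, Sufficient conditions for the convergence of non-autonomous stochastic search for a global minimum, Univ. Iagel. Acta Math. 49 (2011) 73–83.

[11] D. Tarłowski, Nonautonomous stochastic search for global minimum in continuous optimization, J. Math. Anal. Appl. 412 (2014) 631–645.

[12] D. Tarłowski, Global convergence of discrete-time inhomogeneous Markov processes from dynamical systems perspective, J. Math. Anal. Appl. 448 (2017) 1489–1512.
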